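\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\ap}{\mathrm{ap}}
\newcommand{\dfp}{\mathrm{dp}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Pruning and Differential Privacy via a Sensitivity Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Huang, Su, Ravi, Song, Arora and Li that a wide neural network layer, after magnitude-based pruning, is close to a differentially private function. The main step is a deterministic inequality: pruning at most doubles the global sensitivity of a ReLU layer. The proof takes about a page and uses neither anti-concentration nor Bernstein's inequality. It attains the original privacy budget, with pure differential privacy and with the error bounded in every coordinate.
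\end{abstract}

\section{Introduction}

The hidden-layer activations of a neural network can reveal its input, and the usual protection is to add noise that guarantees differential privacy \cite{dmns06}. Huang, Su, Ravi, Song, Arora and Li \cite{hsr20} asked how this compares with pruning the network. Their main theorem says that, if a layer $f(x)=\phi(Ax+b)$ with Gaussian weights is wide enough, then its pruned version $g(x)=\phi(\wt Ax+b)$ is close to a differentially private function $h$.

Their argument takes $h=f+e$, where $e_i$ is a Laplace variable whose center and scale are both proportional to the pruned signal $((\wt A-A)x)_i$. The scale is therefore random and depends on the input, and most of the work goes into controlling it. This involves Bernstein bounds for truncated and folded Gaussians, an extension of the Carbery--Wright anti-concentration inequality \cite{cw01}, and a fourth-moment analysis of the noise. A further tail bound controls the sensitivity of $f$.

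We keep their idea of centering the noise at the change caused by pruning, but we give the noise a \emph{fixed} scale. What remains is to relate the sensitivity of $g$ to the privacy budget of the theorem, which is expressed through the sensitivity of $f$. We do so by comparing the two sensitivities directly, without estimating either of them.

This gives two things. First, we obtain a short and self-contained proof of the main theorem in both of its forms, Theorem~3.2 and Theorem~E.1 of \cite{hsr20}. Second, the conclusions become stronger. Privacy is pure and holds for every realization of the weights, the error is small in every coordinate, and the required width does not depend on the pruning threshold. The form in Theorem~E.1 holds for arbitrary weights and inputs.

\paragraph{Roadmap.}
Section~\ref{sec:backgrounds} fixes the definitions. Section~\ref{sec:main} states the theorem and outlines the proof. Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{sec:prob} and~\ref{sec:sens} prove the three lemmas that we need, and Appendix~\ref{sec:proof} deduces the theorem. Appendix~\ref{sec:folded} is not part of that proof. It treats a companion statement about folded pruning \cite[Theorem~E.2]{hsr20}, which we prove for the parameters chosen in that paper and show to be false for unrestricted parameters.

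\section{Backgrounds}\label{sec:backgrounds}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. The standard basis of $\R^d$ is $u_1,\dots,u_d$, and $\mathbf 1$ is the all-ones vector. Logarithms are natural. The distribution $\Lap(\mu,\lambda)$ has density $\exp(-|z-\mu|/\lambda)/(2\lambda)$, and $\Lap(\mu,\lambda)^n$ denotes $n$ independent copies. Throughout, $\epsilon_{\ap},\delta_{\ap},\delta_{\dfp}\in(0,1]$. There is no upper bound on $\epsilon_{\dfp}$.

\subsection{Differential privacy}

Call $x,y\in\R^d$ \emph{neighbors} if $\|x-y\|_1\le1$.

\begin{definition}[Differential privacy \cite{dmns06,dkmmn06}]
A randomized function $h$ is $(\epsilon,\delta)$-differentially private if $\Pr[h(x)\in S]\le\exp(\epsilon)\Pr[h(y)\in S]+\delta$ for all neighbors $x,y$ and all measurable sets $S$.
\end{definition}

The case $\delta=0$ is called \emph{pure}, and it implies $(\epsilon,\delta)$-differential privacy for every $\delta$.

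\begin{definition}[Global sensitivity \cite{dmns06}]
For $G:\R^d\to\R^n$, let $\GS_1(G)$ be the supremum of $\|G(x)-G(y)\|_1$ over all neighbors $x,y\in\R^d$.
\end{definition}

The supremum is over the whole of $\R^d$, as in Definition~2.2 and Lemma~D.2 of \cite{hsr20}.

\subsection{Magnitude-based pruning}

Let $A\in\R^{m\times d}$ and $b\in\R^m$, and let $\phi(z)=\max\{z,0\}$ act coordinatewise. Pruning with threshold $a\ge0$ produces the matrix $\wt A$ with $\wt A_{i,j}=A_{i,j}$ if $|A_{i,j}|>a$, and $\wt A_{i,j}=0$ otherwise. The original layer and the pruned layer are
\[
f(x)=\phi(Ax+b),\qquad g(x)=\phi(\wt Ax+b).
\]

\section{Main result}\label{sec:main}

\begin{definition}[Coordinatewise closeness]\label{def:close}
For a fixed input $x$, we say that $h(x)$ is \emph{coordinatewise $(\epsilon,\delta)$-close} to $g(x)$ if $\Pr[\|h(x)-g(x)\|_\infty\le\epsilon]\ge1-\delta$. The probability is over the noise in $h$, and also over $A$ when $A$ is random.
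\end{definition}

This implies $(\epsilon,\delta)$-closeness in the sense of \cite[Definition~3.1]{hsr20}, which uses the smaller norm $\|\cdot\|_2/\sqrt m$. All our requirements on the width have the form
\begin{equation}\label{eq:width}
\frac Km\log\frac{2m}{\delta_{\ap}}\le\epsilon_{\ap}.
\end{equation}

The first form of the theorem fixes the privacy budget and bounds the scale of the weights.

\begin{theorem}[Implies Theorem~3.2 of \cite{hsr20}]\label{thm:gauss}
Let $A$ have i.i.d.\ $\N(0,\sigma_A^2)$ entries, where $0<\sigma_A\le C\epsilon_{\dfp}\delta_{\dfp}/m^2$ for a constant $C\ge1$. Let $a$ and $b$ be arbitrary. If \eqref{eq:width} holds with $K=4C$, then there is a randomized function $h$ such that
\begin{enumerate}
\item for every realization of $A$, the function $h$ is $(\epsilon_{\dfp},0)$-differentially private;
\item for every $x$ with $\|x\|_2=1$, $h(x)$ is coordinatewise $(\epsilon_{\ap},\delta_{\ap})$-close to $g(x)$.
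\end{enumerate}
\end{theorem}

The second form allows any scale and expresses the budget through $\GS_1(f)$. In \cite{hsr20}, $\sigma$ is a noise parameter and $\sigma_A$ is the standard deviation of the weights. Here they may be any positive numbers.

\begin{theorem}[Implies Theorem~E.1 of \cite{hsr20}]\label{thm:general}
Let $A$, $a$ and $b$ be arbitrary, let $\sigma,\sigma_A>0$, and set
\[
\epsilon_{\dfp}=2\,\GS_1(f)\cdot\frac{m/\delta_{\dfp}}{\sigma\sigma_A}.
\]
If \eqref{eq:width} holds with $K=\sigma\sigma_A$, then there is a randomized function $h$ such that
\begin{enumerate}
\item $h$ is $(\epsilon_{\dfp},0)$-differentially private;
\item for every $x\in\R^d$, $h(x)$ is coordinatewise $(\epsilon_{\ap},\delta_{\ap})$-close to $g(x)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Polynomial width suffices]
We have $\log(2m/\delta_{\ap})\le2m^{1/4}\log(6/\delta_{\ap})$. Hence every
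\[
m\ge\big(2K\epsilon_{\ap}^{-1}\log(6/\delta_{\ap})\big)^4
\]
satisfies \eqref{eq:width}, even with $\epsilon_{\ap}/\sqrt m$ in place of $\epsilon_{\ap}$. This is a polynomial bound of the kind required in \cite{hsr20}, and it does not involve $d$. At this width we also get $\|h(x)-g(x)\|_2\le\epsilon_{\ap}$ with probability at least $1-\delta_{\ap}$, which is the unnormalized notion of approximation in \cite[Definition~E.8]{hsr20}.
\end{remark}

\paragraph{Proof sketch.}
For Theorem~\ref{thm:general}, we add to $f(x)$ the noise $e=g(x)-f(x)+Z$, where $Z$ is centered Laplace noise of a fixed scale $\lambda\le K/m$. Thus $h=g+Z$. Closeness is a union bound, and privacy follows from
\[
\GS_1(g)\le\max_{j\in[d]}\|Au_j\|_1\le2\,\GS_1(f).
\]
The first inequality holds because pruning cannot increase the norm of a column. The second holds because a neuron that depends on $x_j$ is active at one of the two far ends of the $j$-th axis.

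For Theorem~\ref{thm:gauss}, the largest column of $A$ may be too large, because $d$ is unrestricted. So we cut $g$ off at $\ell_1$-distance $2m\sigma_A$ from $g(0)$ before adding $Z$. At a given unit vector, the cutoff takes effect with probability at most $2^{-m}$.

\begin{remark}[The original noise]
The theorem asserts that a suitable $h$ exists, and our $h$ is not the one proposed in \cite{hsr20}. There the noise is the entrywise product $e=\Lap(1,\sigma)^m\circ(\ov Ax)$ with $\ov A=\wt A-A$, and Claim~3.4 of that paper says that $\|e-\ov Ax\|_2/\sqrt m$ is small for large $m$. That intermediate claim cannot be retained. Take $x=u_1$ and $a=\sigma_A=1/\sigma$, as in \cite[Remark~E.3]{hsr20}. The coordinates of $e-\ov Ax$ are then i.i.d., with a law that does not depend on $m$ and has positive finite variance. By the law of large numbers, $\|e-\ov Ax\|_2/\sqrt m$ tends in probability to a positive constant.
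\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Pruning and privacy.}
The theorem, and the idea of centering the noise at the effect of pruning, are due to \cite{hsr20}. We know of no other proof of it. Later papers use pruning against membership inference \cite{www20} and attribute leakage \cite{mpvt26}, or combine it with private training \cite{mbi22}. They address different questions.

\paragraph{Differential privacy for inference.}
Lemma~\ref{lem:laplace} is the Laplace mechanism of Dwork, McSherry, Nissim and Smith \cite{dmns06}, with its textbook accuracy bound \cite{dr14}. Tian and Tandon \cite{tt24} apply this mechanism to the output of a network, with the noise calibrated to a global Lipschitz constant. Wang et al.\ \cite{wzb18} bound the norm of a hidden layer before adding Laplace noise, and our cutoff is a version of that standard device. The counterexample in Appendix~\ref{sec:folded} is a packing argument in the style of Hardt and Talwar \cite{ht10}.

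\paragraph{Lipschitz constants of ReLU networks.}
Upper bounds by norms of the weights are folklore. Geuchen, St\"oger, Telaar and Voigtlaender \cite[Proposition~4.8]{gstv23} bound the Lipschitz constant of a shallow scalar-valued ReLU network from below in terms of the corresponding linear network, by moving far out along a line. The lower bound in Lemma~\ref{lem:sens} applies the same idea to a vector-valued layer in the $\ell_1$ norm. Our contribution is to see that this comparison gives exactly the budget of \cite{hsr20}, and so replaces the probabilistic analysis there.

\section{Conclusions}\label{sec:conclusion}

The main theorem of \cite{hsr20} follows from the Laplace mechanism, together with a comparison of sensitivities for one form and a single exponential moment for the other.

The short proof also clarifies what the theorem means. It does not say that $g$ is private, and a nonconstant deterministic function on $\R^d$ is never $(\epsilon,\delta)$-differentially private with $\delta<1$. Moreover, the theorem holds for $a=0$, where nothing is pruned. An explanation of the resistance to inversion observed experimentally in \cite{hsr20} will therefore need a statement that distinguishes pruned layers from unpruned ones.

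\appendix

\section{Probability tools}\label{sec:prob}

Both tools are standard, and we include their proofs.

\begin{lemma}[Laplace mechanism \cite{dmns06}]\label{lem:laplace}
Let $G:\R^d\to\R^n$, $Z\sim\Lap(0,\lambda)^n$ and $\delta\in(0,1]$. Then $G+Z$ is $(\GS_1(G)/\lambda,0)$-differentially private, and $\Pr[\|Z\|_\infty>\lambda\log(2n/\delta)]\le\delta/2$.
\end{lemma}

\begin{proof}
Let $x,y$ be neighbors. By the triangle inequality, the ratio of the densities of $G(x)+Z$ and $G(y)+Z$ at a point $z$ is
\[
\exp\Big(\frac{\|z-G(y)\|_1-\|z-G(x)\|_1}{\lambda}\Big)\le\exp\Big(\frac{\GS_1(G)}{\lambda}\Big).
\]
Integrating gives the first claim. The second is a union bound, since $\Pr[|Z_i|>\lambda t]=\exp(-t)$ for $t\ge0$.
\end{proof}

The next lemma is not needed for Theorem~\ref{thm:general}.

\begin{lemma}[Size of the pruned signal]\label{lem:signal}
If $A$ has i.i.d.\ $\N(0,\sigma_A^2)$ entries, $a\ge0$ and $\|x\|_2=1$, then $\Pr[\|\wt Ax\|_1>2m\sigma_A]\le2^{-m}$.
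\end{lemma}

\begin{proof}
Let $Y_i=(\wt Ax)_i/\sigma_A$. The entries of $\wt A$ are independent and symmetric, and $|\wt A_{i,j}|\le|A_{i,j}|$. Hence
\[
\E\exp(\pm Y_i)=\prod_{j=1}^d\E\cosh\frac{x_j\wt A_{i,j}}{\sigma_A}
\le\prod_{j=1}^d\E\cosh\frac{x_jA_{i,j}}{\sigma_A}
=\prod_{j=1}^d\exp(x_j^2/2)=\exp(1/2),
\]
and so $\E\exp(|Y_i|)\le2\exp(1/2)$. The $Y_i$ are independent, so Markov's inequality gives
\[
\Pr\Big[\sum_{i=1}^m|Y_i|>2m\Big]\le\big(2\exp(-3/2)\big)^m\le2^{-m}.\qedhere
\]
\end{proof}

\section{Sensitivity}\label{sec:sens}

\begin{lemma}[Pruning at most doubles the sensitivity]\label{lem:sens}
Let $A,\wt A$ be any matrices with $|\wt A_{i,j}|\le|A_{i,j}|$ for all $i,j$, and let $b$ be any vector. Then
\[
\GS_1(g)\le\max_{j\in[d]}\|Au_j\|_1\le2\,\GS_1(f).
\]
\end{lemma}

\begin{proof}
Since $\phi$ is $1$-Lipschitz, any neighbors $x,y$ satisfy
\begin{equation}\label{eq:upper}
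\|g(x)-g(y)\|_1\le\|\wt A(x-y)\|_1\le\sum_{j=1}^d|x_j-y_j|\,\|\wt Au_j\|_1\le\max_{j\in[d]}\|Au_j\|_1.
\end{equation}
For the second inequality, fix $j$ and put $v=Au_j$. Choose $t>0$ so large that $t|v_i|\ge|b_i|$ whenever $v_i\ne0$. Then $\phi((t+1)v_i+b_i)-\phi(tv_i+b_i)$ equals $v_i$ if $v_i>0$, and equals $0$ otherwise. The same holds with $-v$ in place of $v$. Thus
\[
f((t+1)u_j)-f(tu_j)=\phi(v),\qquad f(-(t+1)u_j)-f(-tu_j)=\phi(-v).
\]
Both pairs of inputs are neighbors, so $\|v\|_1=\|\phi(v)\|_1+\|\phi(-v)\|_1\le2\,\GS_1(f)$.
\end{proof}

\section{Equivalence between pruning and differential privacy}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $h=g+Z$, where $Z\sim\Lap(0,\lambda)^m$ and $\lambda=\sigma\sigma_A\delta_{\dfp}/m$.

\textbf{Part 1.} By Lemma~\ref{lem:sens}, $\GS_1(g)/\lambda\le2\,\GS_1(f)/\lambda=\epsilon_{\dfp}$. So $h$ is $(\epsilon_{\dfp},0)$-differentially private by Lemma~\ref{lem:laplace}.

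\textbf{Part 2.} Since $\lambda\le K/m$, Lemma~\ref{lem:laplace} and \eqref{eq:width} give $\Pr[\|Z\|_\infty>\epsilon_{\ap}]\le\delta_{\ap}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $h=G+Z$, where $Z\sim\Lap(0,\lambda)^m$, $\lambda=4C/m$, and
\[
G(x)=\begin{cases}g(x),&\text{if }\|\wt Ax\|_1\le2m\sigma_A;\\ g(0),&\text{otherwise.}\end{cases}
\]

\textbf{Part 1.} Since $\|g(x)-g(0)\|_1\le\|\wt Ax\|_1$, every value of $G$ lies within $\ell_1$-distance $2m\sigma_A$ of $g(0)$. Hence $\GS_1(G)\le4m\sigma_A\le\lambda\epsilon_{\dfp}$ for every $A$, and Lemma~\ref{lem:laplace} gives privacy.

\textbf{Part 2.} As before, $\Pr[\|Z\|_\infty>\epsilon_{\ap}]\le\delta_{\ap}/2$. Condition \eqref{eq:width} also gives $m\ge4\log(2/\delta_{\ap})$, so Lemma~\ref{lem:signal} gives $\Pr[G(x)\ne g(x)]\le2^{-m}\le\delta_{\ap}/2$. Outside these two events, $\|h(x)-g(x)\|_\infty\le\epsilon_{\ap}$.
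\end{proof}

\section{The folded variant}\label{sec:folded}

Nothing above depends on this appendix. Here $A$ has i.i.d.\ $\N(0,\sigma_A^2)$ entries, and $\wt A$ comes from \emph{folded} pruning, which removes only the weights in $[0,a]$ (see \cite[Lemma~B.5]{hsr20}). Theorem~E.2 of \cite{hsr20} asserts the same equivalence for nonnegative unit inputs, with the smaller budget
\begin{equation}\label{eq:folded}
\epsilon_{\dfp}=2\,\GS_1(f)\log(m/\delta_{\dfp})/(\sigma\sigma_A).
\end{equation}
Its statement leaves $\sigma$ free, but its proof and Remark~E.3 there choose $\sigma=m$. With that choice the statement is true.

\begin{proposition}
Let $\sigma\ge m\ge3$, and let \eqref{eq:width} hold with $K=5\sigma\sigma_A$. Then both conclusions of Theorem~\ref{thm:gauss} hold for folded pruning with the budget \eqref{eq:folded}.
\end{proposition}

\begin{proof}
Let $q(x)=\frac1m\sum_i(\wt Ax)_i$ and $h(x)=\phi((q(x)+Z)\mathbf 1+b)$, where $Z\sim\Lap(0,\lambda)$ is a scalar and $\lambda=\sigma\sigma_A/m\ge\sigma_A$.

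\textbf{Part 1.} By \eqref{eq:upper} and Lemma~\ref{lem:sens}, $\GS_1(q)\le2\,\GS_1(f)/m\le\lambda\epsilon_{\dfp}$. So $q+Z$ is $(\epsilon_{\dfp},0)$-differentially private, and so is $h$, which is a function of it.

\textbf{Part 2.} Put $L=\log(2m/\delta_{\ap})$ and $Y_i=(\wt Ax)_i/\sigma_A$. For $i\ne k$, the differences $\wt A_{i,j}-\wt A_{k,j}$, $j\in[d]$, are independent and symmetric. Since $\cosh$ is even and convex,
\[
\E\exp\frac{Y_i-Y_k}2=\prod_{j=1}^d\E\cosh\frac{x_j(\wt A_{i,j}-\wt A_{k,j})}{2\sigma_A}
\le\prod_{j=1}^d\E\cosh\frac{x_jA_{i,j}}{\sigma_A}=\exp(1/2).
\]
Thus all differences $Y_i-Y_k$ are at most $4L$, except with probability at most $m^2\exp(1/2-2L)\le\delta_{\ap}/2$. Also $|Z|\le\lambda L$, except with probability at most $\delta_{\ap}/2$. When both hold, $\|h(x)-g(x)\|_\infty\le4\sigma_AL+\lambda L\le5\lambda L\le\epsilon_{\ap}$.
\end{proof}

Some restriction on the parameters is necessary. The parameters in the next proposition satisfy the polynomial width condition of Theorem~E.2 for all large $m$, whichever polynomial is used.

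\begin{proposition}
Let $\delta_{\dfp}=\delta_{\ap}=1/4$, $a=\sigma_A=1/\sigma=1/(1600\log(4m))$ and $\epsilon_{\ap}=\sigma_A/30$. For all large $m$ there are $d$ and $b$ with the following property. If, given $A$, the function $h$ is $(\epsilon_{\dfp},\delta_{\dfp})$-differentially private with the budget \eqref{eq:folded}, then some nonnegative unit vector $x$ has $\Pr[\|h(x)-g(x)\|_2\le\epsilon_{\ap}\sqrt m]<1-\delta_{\ap}$.
\end{proposition}

\begin{proof}
Let $N=\lceil\exp(m/200)\rceil$, $d=N+1$ and $b=4m\sigma_A\mathbf 1$. The nonnegative unit vectors $x^{(j)}=(u_j+\sqrt3u_d)/2$, $j\in[N]$, are pairwise neighbors. Let $\mathcal E$ be the event that
\begin{enumerate}
\item[(i)] every column of $A$ has $\ell_1$ norm at most $2m\sigma_A$, and
\item[(ii)] any two columns of $\wt A$ differ by at least $\sigma_A$ in at least $m/25$ rows.
\end{enumerate}
By Lemma~\ref{lem:signal} with threshold $0$, (i) fails with probability at most $d2^{-m}$. A row counts for (ii) if one of its two weights is at most $-\sigma_A$ and the other is nonnegative, which has probability $p>0.14$. Hoeffding's inequality \cite{h63} states that $\Pr[\mathrm{Bin}(m,p)\le(p-t)m]\le\exp(-2t^2m)$ for $t>0$. Taking $t=0.1$, we see that (ii) fails with probability at most $d^2\exp(-m/50)$. So $\Pr[\mathcal E]=1-o(1)$.

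Fix $A\in\mathcal E$. By (i) and \eqref{eq:upper} with $\wt A=A$, we have $\GS_1(f)\le2m\sigma_A$, so $\epsilon_{\dfp}\le m/400$. By (i) again, each vector $\wt Ax^{(j)}+b$ is nonnegative, so $g(x^{(j)})-g(x^{(k)})=\wt A(u_j-u_k)/2$. By (ii), this has Euclidean norm at least $\sigma_A\sqrt m/10$ for $j\ne k$. The closed Euclidean balls $B_j$ of radius $\epsilon_{\ap}\sqrt m$ around the points $g(x^{(j)})$ are therefore disjoint, and privacy gives
\[
\frac1N\sum_{j=1}^N\Pr_h[h(x^{(j)})\in B_j]
\le\frac{\exp(m/400)}N\sum_{j=1}^N\Pr_h[h(x^{(1)})\in B_j]+\frac14
\le\exp(-m/400)+\frac14.
\]
Averaging over $A$, some $j$ has $\Pr[h(x^{(j)})\in B_j]\le1/4+o(1)<3/4$.
\end{proof}

\end{document}
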